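\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\e{\varepsilon}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\ZZ{\mathbb{Z}}
\def\TT{\mathbb{T}}
\def\Ind{\mathbb{I}}
\def\X{\mathcal{X}}
\def\K{\mathcal{K}}
\def\w{\widehat}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\cp{\operatorname{cap}}

\title{The memory of predictors and causal filters\\ for discrete time signals with a spectrum gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much information must be carried from one sample to the next in order to predict or filter a signal with a spectrum gap, with worst-case error $\e\to0$. All deterministic finite-state machines that read real samples are allowed, including nonlinear and time-varying ones. Memory is the logarithm of the number of states. Let $L=\ln(1/\e)$, and consider real signals of energy at most one with spectrum in a finite union of arcs $E$ other than the whole circle. The least memory of a predictor is asymptotic to $L^2/(2\ln(1/\cp E))$ for horizons $T=o(L)$, where $\cp$ is the logarithmic capacity. It is asymptotic to an explicit multiple of $TL$ if $T/L\to\infty$ and $\ln T=o(L)$. Causal approximation of an ideal filter with cutoff in the interior of $E$ takes memory of exact order $L^3$. These results are for noiseless samples. For one-step prediction, we also find the exact constant under noise of size $\e^a$, for every $a$ above the Szeg\H{o} threshold.
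\end{abstract}

{\bf Key words}: discrete time signals, spectrum gap, predictors, causal filters, finite-state machines, memory, logarithmic capacity.

\section{Introduction}

A signal whose Z-transform vanishes on an arc of the unit circle is determined by its past, and linear predictors with arbitrarily small error exist for such signals; see, e.g., \cite{V,D12,RO}. If the spectrum is a union of arcs $E$, then the error of the best one-step predictor with $k$ taps is $(\cp E)^{k+o(k)}$; see \cite{Ros,BGT}.

Dokuchaev \cite{D23} showed that, for signals with a gap, a finite cascade of accumulators approximates both the ideal predictor with any horizon and the ideal non-causal filter. In this representation, the entire past enters through finitely many real numbers. Neither their number nor their precision is estimated there. This raises a question that does not depend on a particular architecture: how much information about the past has to be kept?

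Prediction by finite-state machines has been studied for individual binary sequences in \cite{FMG,MF}. Feng and Meng \cite{FM} use essentially the same machine model as ours, for finite-alphabet stochastic sources, and find the order of the memory for certain hidden Markov and moving-window problems. For real valued sequences, the recent bounds in \cite{Song,RAH} count the modes or filters of linear predictors. For signals with a gap, rounding the samples stored by a classical predictor gives a machine with $O(L^2)$ bits, where $L=\ln(1/\e)$ and $\e$ is the error. We know of no earlier matching lower bound for general machines.

The present paper answers the question for unit energy signals with spectrum in a finite union of arcs, as $\e\to0$. The lower bounds hold for all deterministic machines.
\begin{itemize}
\item For horizons $T=o(L)$, the least memory is asymptotic to $L^2/(2\ln(1/\cp E))$. This follows from a non-asymptotic formula for one-step prediction, valid for bounded, convex, symmetric, shift-invariant classes. The same formula gives the exact cost of noise when $T=1$.
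\item For $T/L\to\infty$ with $\ln T=o(L)$, the least memory is asymptotic to $TL$ times an explicit integral involving the Green function of $E$.
\item For the ideal filter with cutoff in the interior of $E$, the least memory has order $L^3$, although the filter has to use a window of length at least a constant times $1/\e$.
\end{itemize}
The last two results concern exact samples. Throughout, only the state retained between samples is counted.

Several ingredients are borrowed. The lower bounds use the fooling set argument of automata theory. Optimality of linear estimates on convex classes is Smolyak's lemma \cite{Bak}. Accumulators that are allowed to overflow are used in \cite{Hog}, and unwrapping a residue with the help of a coarse prediction is the principle of modulo sampling \cite{Ord,RO}. Splitting a kernel into geometrically growing scales is standard in fast convolution \cite{SLL}. Our contribution is to combine these devices into machines that meet the lower bounds, and to construct the families of signals that give those bounds.

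Section \ref{secDef} gives the definitions, and Section \ref{secM} states the theorems. Section \ref{secR} describes the time domain tools. Section \ref{secLF} evaluates the constants for a single gap. All proofs are in Section \ref{secProof}.

\section{Problem setting}\label{secDef}

\subsection*{Some notations}

Let $\TT$ be the unit circle, and let $m$ be the Lebesgue measure on it with $m(\TT)=1$. A subset of $\C$ is called symmetric if it is invariant under complex conjugation. Signals are maps $x:\ZZ\to\R$, with Z-transform $X(z)=\sum_t x(t)z^{-t}$. For a kernel $p$, we write $\w p(z)=\sum_t p(t)z^t$. Then
\begin{equation}\label{pair}
\sum_t p(t)x(s+t)=\int_\TT X(z)\,\w p(z)\,z^s\,dm .
\end{equation}
We put $L=\ln(1/\e)$ and $\ln^+u=\max(\ln u,0)$.

Throughout, $E\ne\TT$ is a fixed non-empty symmetric finite union of non-degenerate closed arcs of $\TT$. Its interior is taken relative to $\TT$. We put $G=\TT\setminus E$ and $\|q\|_E=(\int_E|q|^2dm)^{1/2}$, and define
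\[
\X(E)=\{x:\ \|x\|_{\ell_2}\le1,\ X=0\text{ a.e. on }G\},\qquad
\X(E,\delta)=\{x+\xi:\ x\in\X(E),\ \|\xi\|_{\ell_2}\le\delta\}.
\]

Let $R=\ln(1/\cp E)\in(0,\infty)$, and let $\mu_E$ be the equilibrium measure of $E$. The Green function with pole at infinity is $g(z)=R+\int\ln|z-\zeta|\,d\mu_E(\zeta)$. It is continuous on $\C$, and it vanishes exactly on $E$. Put
\begin{equation}\label{c}
c(z)=2\int_G\frac{g(\zeta)}{|\zeta-z|^2}\,dm(\zeta),\qquad |z|\le1 .
\end{equation}
At interior points of $E$, this is the normal derivative of $g$ towards the centre of the disc. The logarithmic energy of a measure $\nu$ on $\TT$ is
\[
I(\nu)=\iint\ln\frac1{|z-\zeta|}\,d\nu(z)\,d\nu(\zeta)=\sum_{k\ge1}\frac1k\Bigl|\int z^k d\nu\Bigr|^2 .
\]

\subsection*{Some definitions}

\begin{definition}
A machine consists of a finite set $S$, an initial state $s_0\in S$, and arbitrary maps $F_t:S\times\R\to S$ and $P_t:S\to\R$. On an input $x$, it produces
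\[
s_t=F_t(s_{t-1},x(t)),\qquad \widetilde y(t)=P_t(s_t),\qquad t=1,2,\dots
\]
Its memory is $\ln|S|$.
\end{definition}

\begin{definition}
Let $\K$ be a shift-invariant class of signals, and let $\mathcal T$ be a linear operator that commutes with shifts. A machine approximates $\mathcal T$ on $\K$ with error $\e$ if, for some $t_0\ge1$,
\[
|\widetilde y(t)-(\mathcal Tx)(t)|\le\e\qquad\text{for all } t\ge t_0,\ x\in\K .
\]
The least memory of such a machine is denoted by
\begin{itemize}
\item[(i)] $M_T(\K,\e)$ for prediction with an integer horizon $T\ge1$, where $(\mathcal Tx)(t)=x(t+T)$;
\item[(ii)] $M_\Phi(\K,\e)$ for the ideal high-pass filter $\mathcal T=\Phi$ with cutoff $\Omega\in(0,\pi)$, which multiplies $X(e^{i\omega})$ by $\Ind_{|\omega|\ge\Omega}$, $\omega\in(-\pi,\pi]$.
\end{itemize}
The value is $+\infty$ if no such machine exists.
\end{definition}

Division by $\ln2$ converts memory to bits. The definition gives the machine a free clock and an arbitrarily long start-up period. The machines constructed below do not need the clock: they are time-invariant or periodic, and a phase counter does not change the asymptotics.

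\section{The main results}\label{secM}

Let $\K$ be a non-empty convex shift-invariant class that is bounded in $\ell_\infty$ and satisfies $\K=-\K$. Put
\[
\sigma_k=\sup\{x(k+1):\ x\in\K,\ x(1)=\dots=x(k)=0\},\qquad k\ge0 .
\]
This is the minimax error of one-step prediction from $k$ exact samples, and it does not increase with $k$. Let
\[
N(\e)=\#\{k\ge0:\ \sigma_k>\e\},\qquad W(\e)=\sum_{k\ge0}\ln^+\frac{\sigma_k}{\e}.
\]

\begin{theorem}\label{ThW}
If $N=N(\e/2)$ is finite and positive, then
\[
\Bigl|\sqrt{M_1(\K,\e)}-\sqrt{W(\e)}\Bigr|\le2\sqrt{N\ln(12N)} .
\]
\end{theorem}

In the remaining theorems, $\e\to0$, and $T$ may depend on $\e$.

\begin{theorem}\label{ThS}
\begin{itemize}
\item[(i)] If $T=o(L)$, then
\[
M_T(\X(E),\e)\sim\frac{L^2}{2\ln(1/\cp E)} .
\]
\item[(ii)] Let $K\subset\TT$ be any symmetric compact set with $0<\cp K<1$. Let $\mathcal B(K)$ consist of the signals with $\|x\|_{\ell_\infty}\le1$ for which the distribution $X$ is supported in $K$. Then $M_1(\mathcal B(K),\e)\sim L^2/(2\ln(1/\cp K))$.
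\item[(iii)] If $0<a<1/m(G)$, then $M_1(\X(E,\e^a),\e)=+\infty$. If $a>1/m(G)$, then
\[
\lim_{\e\to0}\frac{M_1(\X(E,\e^a),\e)}{L^2}=\sup_\nu\Lambda(\nu)<\infty,\qquad
\Lambda(\nu)=\nu(\TT)-a\,\nu(G)-\tfrac12I(\nu),
\]
where $\nu$ runs over finite non-negative measures on $\TT$ of finite energy. The limit equals the noiseless value $1/(2R)$ if and only if $a\ge R^{-1}\max_\TT g$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{ThL}
If $T/L\to\infty$ and $\ln T=o(L)$, then
\[
M_T(\X(E),\e)\sim TL\int_E\frac{dm}{c}.
\]
\end{theorem}

\begin{theorem}\label{ThF}
Let $e^{i\Omega}$ be an interior point of $E$, and let $c_0=c(e^{i\Omega})$. Then
\[
0<\liminf_{\e\to0}\frac{M_\Phi(\X(E),\e)}{L^3}\le\limsup_{\e\to0}\frac{M_\Phi(\X(E),\e)}{L^3}<\infty .
\]
If $c_0\le1$, then both limits lie in $[A_1/c_0,\,A_2/c_0]$, where $A_1,A_2>0$ are absolute constants.
\end{theorem}

\section{Representation of the machines in the time domain}\label{secR}

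Linear predictors for signals with a gap have very large coefficients, so their partial sums are much larger than the final result. Our machines keep these sums modulo a small number. The cost then does not depend on the coefficients.

\begin{lemma}\label{reg}
Let $u=\sum_{t=1}^Na_tx(t)$ with arbitrary real $a_t$, and let $0<\gamma\le\Gamma$. There is a register with at most $4N\Gamma/\gamma$ values, updated as the samples arrive, with the following property. Its final value, together with any number $u_0$ such that $|u-u_0|\le\Gamma$, determines $u$ with error at most $\gamma$.
\end{lemma}

The next lemma explains the function $c$. At the frequency $z$, a window of $N$ samples determines the signal for a further time $c(z)N$, and no longer.

\begin{lemma}\label{loc}
Let $J\subset\TT$ be a symmetric finite union of closed arcs, and let $b,\beta>0$. There is $\alpha>0$ such that the following holds for all large integers $N$. Let $p$ be any finitely supported real kernel with $|\w p|\le1$ on $\TT$ and $|\w p|\le e^{-\beta N}$ on $\TT\setminus J$.
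\begin{itemize}
\item[(i)] Suppose that $c>b$ on $J\cap E$ and that $p$ is supported in $[-bN,N+bN]$. Then there are real $q_0,\dots,q_N$ such that
\[
\Bigl|\sum_tp(t)x(t)-\sum_{t=0}^Nq_tx(t)\Bigr|\le e^{-\alpha N},\qquad x\in\X(E).
\]
\item[(ii)] Suppose that $J$ lies in the interior of $E$, that $c<b$ on $J$, and that $p$ is supported in $[N+bN,\infty)$. Then there is a real $\phi\in\ell_2$ with spectrum in $E$ such that $\phi=0$ on $[0,N]$ and $\|\phi-p\|_{\ell_2}\le e^{-\alpha N}$.
\end{itemize}
\end{lemma}

All lower bounds come from the following observation.

\begin{lemma}\label{fool}
Let $\mathcal F\subset\K$ be finite. Suppose that, for every difference $x$ of two distinct members of $\mathcal F$, there is $k\ge0$ such that $x=0$ on $[1,k]$ and $|(\mathcal Tx)(k)|>2\e$. Then every machine that approximates $\mathcal T$ on $\K$ with error $\e$ has at least $|\mathcal F|$ states.
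\end{lemma}

\section{High frequency and low frequency signals}\label{secLF}

The class considered in \cite{D23} corresponds to $E=\{e^{i\omega}:\ \Omega_0\le|\omega|\le\pi\}$ with $\Omega_0\in(0,\pi)$. For this arc, $\cp E=\cos(\Omega_0/2)$ and
\[
g(z)=\ln\left|\frac{z+1+\sqrt{z^2-2z\cos\Omega_0+1}}{2\cos(\Omega_0/2)}\right|,
\]
with the branch for which $g\ge0$. Equivalently, $g(e^{i\omega})=|\Im\theta|-\frac12\Im\omega$ for complex $\omega$, where $\cos(\omega/2)=\cos(\Omega_0/2)\cos\theta$. Differentiation gives
\[
c(e^{i\omega})=\frac12\left(\frac{|\sin(\omega/2)|}{\sqrt{\sin^2(\omega/2)-\sin^2(\Omega_0/2)}}-1\right),\qquad \Omega_0<|\omega|\le\pi .
\]
The integral of $1/c$ is elementary. If $\Omega_0\le\Omega/2$, then $c(e^{i\Omega})$ is less than one and is comparable with $(\Omega_0/\Omega)^2$. Theorems \ref{ThS}--\ref{ThF} thus take the following form.

\begin{corollary}
For the gap $(-\Omega_0,\Omega_0)$ and $\e\to0$,
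\begin{align*}
M_T&\sim\frac{L^2}{2\ln\sec(\Omega_0/2)}&&\text{if }T=o(L),\\
M_T&\sim\frac{\pi\cos^2(\Omega_0/2)+(\pi-\Omega_0)\cos\Omega_0+\sin\Omega_0}{\pi\sin^2(\Omega_0/2)}\,TL&&\text{if }T/L\to\infty,\ \ln T=o(L).
\end{align*}
If $\Omega_0\le\Omega/2$, then, for all sufficiently small $\e$, the value $M_\Phi$ lies between two absolute positive multiples of $(\Omega/\Omega_0)^2L^3$.
\end{corollary}

As $\Omega_0\to0$, the two prediction constants behave like $4/\Omega_0^2$ and $8/\Omega_0^2$. The substitution $x(t)\mapsto(-1)^tx(t)$ gives the same results for low frequency signals and low-pass filters.

\section{Proofs}\label{secProof}

We use the following classical facts.
\begin{itemize}
\item[(A)] A polynomial $q$ of degree at most $k$ satisfies $\max_E|q|\le C_E(k+1)\|q\|_E$. Indeed, Markov's inequality $\max|q'|\le Ck^2\max|q|$ holds on each arc \cite{Pom}. Hence $|q|$ is at least half of its maximum on an arc of length of order $(k+1)^{-2}$.
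\item[(B)] For a compact set $K\subset\C$, the least uniform norm on $K$ of a monic polynomial of degree $k$ is at least $(\cp K)^k$, and its $k$th root tends to $\cp K$. Capacity is continuous along decreasing sequences of compact sets \cite[Ch.~5]{Ran}.
\item[(C)] (Bernstein--Walsh; see \cite[Sections 5.5 and 6.3]{Ran}.) A polynomial of degree at most $N$ satisfies $|q(z)|\le e^{Ng(z)}\max_E|q|$. Further, given $y>0$ and $\theta<1$, every bounded analytic function $f$ on $\{g<y\}$ is approximated on $E$ by such a polynomial with error at most $Ce^{-\theta Ny}\sup|f|$. By the uniform boundedness principle, $C$ can be taken independent of $f$ and $N$.
\end{itemize}
The definition of $g$ and the Poisson formula give
\begin{equation}\label{gc}
g(z)=g(1/\bar z)+\ln|z|\quad(z\ne0),\qquad g(z)=\tfrac12(1-|z|^2)\,c(z)\quad(|z|<1).
\end{equation}
By \eqref{c}, the function $c$ is lower semicontinuous on the closed disc, and it is finite and continuous near interior points of $E$. Also $c\ge R/2$, because $\int g\,dm=g(0)=R$. In particular, $\Ind_E/c$ is Riemann integrable on $\TT$.

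\subsection*{Proofs of the lemmas}

{\em Proof of Lemma \ref{reg}}. Put $\Delta=\gamma/N$ and $Q=\lfloor3\Gamma/\Delta\rfloor+1\le4N\Gamma/\gamma$. Round each $a_tx(t)/\Delta$ to a nearest integer, and let $n$ be the sum of these integers. The register accumulates $n$ modulo $Q$. We have $|n\Delta-u|\le\gamma/2$, so $|n\Delta-u_0|\le3\Gamma/2$. Thus $n$ lies in a known interval of length less than $Q$, and its residue determines it. $\Box$

\medskip
{\em Proof of Lemma \ref{loc}}. For $z\ne0$, put $\rho=|\ln|z||$, and let $z^*$ be whichever of $z$ and $1/\bar z$ lies in the closed disc. Let $\varpi(z)$ be the harmonic measure of $\TT\setminus J$ in the disc, seen from $z^*$. On $\TT$, it is the indicator of $\TT\setminus J$.

(i) The two constants theorem, applied inside and outside the disc, gives
\begin{equation}\label{two}
N^{-1}\ln|\w p(z)|\le b\rho+\ln^+|z|-\beta\varpi(z).
\end{equation}
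By \eqref{gc} and lower semicontinuity, there are $b'>b$ and an open neighbourhood $U\subset\C$ of $J\cap E$ in which $g(z)\ge b'\rho+\ln^+|z|$. Since $\ln^+|z|\le\rho$, it follows that $|\w p|\le e^{\theta_0Ng}$ in $U$, where $\theta_0=(b+1)/(b'+1)<1$.

As $y\downarrow0$, the compact sets $\{g\le y\}\setminus U$ decrease to $E\setminus U$, which is disjoint from $J$. Fix $y\in(0,R)$ so small that $\varpi\ge1/2$ and $(b+1)\rho\le\beta/2$ on $\{g\le y\}\setminus U$. By \eqref{two}, $|\w p|\le1$ there. The set $\{g\le y\}$ does not contain $0$, so $\w p$ is analytic and bounded by $e^{\theta_0Ny}$ on it.

Fact (C) with $\theta\in(\theta_0,1)$ now gives a polynomial of degree at most $N$ that is exponentially close to $\w p$ on $E$. By symmetry, replacing its coefficients by their real parts does not increase the error. The claim follows from \eqref{pair}.

(ii) Let $\Pi$ be the orthogonal projection in $L_2(E,m)$ onto polynomials of degree at most $N$. Define $\phi$ by $\w\phi=\Ind_E(\w p-\Pi\w p)$. This signal is real, has spectrum in $E$, and vanishes on $[0,N]$. Moreover, $\|\phi-p\|_{\ell_2}\le e^{-\beta N}+\|\Pi\w p\|_E$.

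On $\TT$, the conjugate of a polynomial of degree at most $N$ is $z^{-N}$ times another such polynomial. Hence $\|\Pi\w p\|_E$ is the supremum of
\[
\Bigl|\int_Ez^{-N}\w p(z)q(z)\frac{dz}{2\pi iz}\Bigr|
\]
over polynomials $q$ with $\deg q\le N$ and $\|q\|_E\le1$. By (A), (C), and the two constants theorem,
\begin{equation}\label{prod}
|z^{-N}\w p(z)q(z)|\le CN\exp\{N(g(z)-b\rho-\beta\varpi(z))\},\qquad 0<|z|\le1 .
\end{equation}
Enlarge the components of $J$ slightly to get a union of arcs $J'$ in the interior of $E$ on which $c<b'<b$. Choose $y>0$ so small that $g\le b'\rho$ in the sectors $\{r\zeta:\ \zeta\in J',\ e^{-y}\le r\le1\}$, and $\varpi\ge1/2$ on their radial sides.

The integral over $E\setminus J'$ is at most $e^{-\beta N}$. By Cauchy's theorem, the integral over $J'$ can be moved to the radial sides and the inner arcs of the sectors. There \eqref{prod} gives the bounds $CNe^{-\beta N/2}$ and $CNe^{-(b-b')yN}$, respectively. $\Box$

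\medskip
{\em Proof of Lemma \ref{fool}}. Delay all members of $\mathcal F$ by $t_0$. Suppose that two of them produce the same state $s_{t_0}$. They agree at the next $k$ instants, so they produce the same output at time $t_0+k$. Their targets at that time differ by more than $2\e$, a contradiction. $\Box$

\subsection*{Short horizons}

{\em Proof of Theorem \ref{ThW}}. We first recall Smolyak's lemma:
\begin{equation}\label{sm}
\sigma_k=\min_{a\in\R^k}\ \sup_{x\in\K}\Bigl|x(k+1)-\sum_{t=1}^ka_tx(t)\Bigr| .
\end{equation}
To see this, norm the span of the vectors $(x(1),\dots,x(k+1))$, $x\in\K$, by the Minkowski functional of this set of vectors. On the subspace where the first $k$ coordinates vanish, the last coordinate is a functional of norm $\sigma_k$. Its Hahn--Banach extension differs from the last coordinate by a combination of the first $k$. This gives one inequality in \eqref{sm}, and the other is obvious.

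{\em Lower bound}. For $0\le k<N$, choose $\phi_k\in\K$ that vanishes on $[1,k]$ and has $\phi_k(k+1)=2\sigma_k/3$. Consider the signals $N^{-1}\sum_{k<N}\lambda_k\phi_k\in\K$, where $\lambda_k$ runs over a grid in $[-1,1]$ with step $4N\e/\sigma_k$. The grid can be chosen with at least $\max(1,\sigma_k/(2N\e))$ points.

If two coefficient vectors first differ at the index $k$, then the signals agree on $[1,k]$ and differ by at least $8\e/3$ at $k+1$. Lemma \ref{fool} gives
\begin{equation}\label{low}
M_1\ge W(\e)-N\ln(2N).
\end{equation}

{\em Upper bound}. Fix $h>0$, and put $\e_j=e^{jh}\e/2$ and $N_j=N(\e_j)$ for $j\ge0$. By \eqref{sm}, there is a linear form $u_j(t)$ in the last $N_j$ samples with $|u_j(t)-x(t+1)|\le\e_j$. For each $j$ with $N_j>0$, accumulate $u_j(t)$ in a register from Lemma \ref{reg}, with $\gamma=\e_j$ and $\Gamma=3\e_{j+1}$. At time $t$, level $j$ holds the $N_j$ registers for $u_j(t),\dots,u_j(t+N_j-1)$.

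The output is decoded from coarse levels to fine ones. If $N_j=0$, then zero approximates $x(t+1)$ within $\e_j$. An approximation of $x(t+1)$ within $2\e_{j+1}$ is within $\Gamma$ of $u_j(t)$, so the register improves it to an approximation within $2\e_j$. At $j=0$, the error is at most $\e$.

Since $W(\e/2)=\int_{\e/2}^\infty N(u)\,du/u$, we have $h\sum_{j\ge1}N_j\le W(\e/2)$. With $l=\ln(12N)$, the memory is therefore at most
\[
(h+l)\sum_{j\ge0}N_j\le(h+l)\bigl(N+W(\e/2)/h\bigr).
\]
The choice $h=\sqrt{lW(\e/2)/N}$ gives $\sqrt{M_1}\le\sqrt{W(\e/2)}+\sqrt{Nl}$. Finally, $W(\e/2)\le W(\e)+N\ln2$. Together with \eqref{low}, this proves the theorem. $\Box$

\medskip
{\em Proof of Theorem \ref{ThS}}. (i) By \eqref{pair} and \eqref{sm}, $\sigma_k$ is the least value of $\|q\|_E$ over monic polynomials of degree $k$. By symmetry, the minimizer has real coefficients. Facts (A) and (B) give $\ln\sigma_k=-Rk+o(k)$. Hence $N(\e/2)\sim L/R$ and $W(\e)\sim L^2/(2R)$, and Theorem \ref{ThW} settles the case $T=1$.

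A machine with horizon $T$ becomes a one-step predictor with error $2\e$ if its last $T$ outputs are clipped to $[-1,1]$, rounded, and stored. Thus $M_T(\X(E),\e)\ge M_1(\X(E),2\e)-O(TL)$, which is the required lower bound.

For the upper bound, let $q$ be the minimizer of degree $k$. Its zeros lie in the closed disc, since reflecting an exterior zero would decrease $|q|$ on $\TT$. Divide with remainder: $z^{k+T-1}=qr+q_1$, where $\deg q_1<k$. The coefficients of $r$ are the complete symmetric polynomials of degrees $0,\dots,T-1$ in the zeros of $q$. Hence $|r|\le\binom{k+T-1}{T-1}$ on $\TT$.

It follows that, for all $k\le2L/R$, the polynomial $q_1$ defines a linear predictor with horizon $T$, $k$ taps, and error at most $B\sigma_k$, with a common factor $B=e^{o(L)}$. Use these predictors in the construction of Theorem \ref{ThW}, with $B\sigma_k$ in place of $\sigma_k$. The memory is $(1+o(1))W(\e/B)\sim L^2/(2R)$.

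(ii) By Theorem \ref{ThW}, it suffices to show that $\sigma_k^{1/k}\to\cp K$. The class contains $\cos(\omega t+\varphi)$ whenever $e^{i\omega}\in K$. Hence \eqref{sm} and (B) give $\sigma_k\ge(\cp K)^k$.

Conversely, let $K'$ be a symmetric compact neighbourhood of $K$ in $\C$. Let $\chi\in C^\infty(\TT)$ equal one near $K$ and be supported in the interior of $K'$. For $x\in\mathcal B(K)$ and a polynomial $q=\sum q_tz^t$, the sum $|\sum q_tx(t)|$ is at most the $\ell_1$-norm of the Fourier coefficients of $\chi q$. By Cauchy's estimate, this norm is at most $C\|\chi q\|_{C^1}\le C'\max_{K'}|q|$. Apply (B), and then let $K'$ decrease to $K$.

(iii) Let $\delta=\e^a$, and put $w=1$ on $E$ and $w=\delta$ on $G$. Let $\tau_k$ be the least norm in $L_2(w^2m)$ of a monic polynomial of degree $k$. By \eqref{sm}, $\sigma_k=\min_q(\|q\|_E+\delta\|q\|_\TT)$, so $\tau_k\le\sigma_k\le2\tau_k$.

Jensen's inequality gives Szeg\H{o}'s bound $\tau_k\ge\delta^{m(G)}$. Suppose that $am(G)<1$. Then, for every $k$, the class contains a signal $x$ with $x=0$ on $[1,k]$ and $x(k+1)>\e$. No machine can serve both $x$ and $-x$ at time $k$.

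Now let $am(G)>1$. Choose a smooth function $f\ge1-a\Ind_G$ on $\TT$ with mean $-b<0$. The Fourier formula for $I$ and the Cauchy--Schwarz inequality give $\int f\,d\nu\le-b\nu(\TT)+C\sqrt{I(\nu)}$. Hence
\begin{equation}\label{coer}
\Lambda(\nu)\le-b\,\nu(\TT)+C^2/2 .
\end{equation}
We next use the standard argument for weighted Fekete points \cite{ST}. By Heine's formula, the Gram determinant of $1,z,\dots,z^{k-1}$ in $L_2(w^2m)$ is
\[
\mathcal D_k=\prod_{j<k}\tau_j^2=\frac1{k!}\int_{\TT^k}\prod_{j<l}|z_j-z_l|^2\prod_jw(z_j)^2\,dm(z_j).
\]
Put $V_k=\sum_{j<k}\ln(\sigma_j/\e)=kL+\frac12\ln\mathcal D_k+O(k)$. Then $W(\e)=\sup_kV_k$.

Suppose that $k/L\to\lambda<\infty$ along a sequence $\e\to0$. Choose points $z_j$ at which the integrand is at least $\mathcal D_k$. Along a subsequence, the measures $L^{-1}\sum_j\delta_{z_j}$ converge weakly to a measure $\nu$ of mass $\lambda$. Truncate the kernel $\ln(1/|z-\zeta|)$ at a fixed height, so that the diagonal terms contribute $O(k)$. Pass to the limit, using that $G$ is open, and then let the height tend to infinity. This gives
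\begin{equation}\label{Vk}
\limsup V_k/L^2\le\sup\{\Lambda(\nu):\ \nu(\TT)=\lambda\}.
\end{equation}
By \eqref{coer}, we can fix $\lambda$ such that $V_k\le-L^2$ for $k=\lceil\lambda L\rceil$ and small $\e$. Since $\sigma_j$ is monotone, it follows that $N(\e/2)=O(L)$. Applying \eqref{Vk} to $k=N(\e)$ gives $\limsup W(\e)/L^2\le\sup\Lambda$.

Conversely, let $\nu=\lambda\mu$, where $\lambda>0$ and $\mu$ is a probability measure of finite energy. Let $k=\lfloor\lambda L\rfloor$. By (A) and its analogue for the whole circle,
\[
\int|q|^2w^2d\mu\le(Ck)^2\int|q|^2w^2dm\qquad\text{if }\deg q<k .
\]
Compare the two Gram determinants, and apply Jensen's inequality to Heine's formula for $w^2\mu$. We get
\[
\ln\mathcal D_k\ge-k(k-1)I(\mu)-2akL\,\mu(G)-O(k\ln k).
\]
Thus $\liminf W(\e)/L^2\ge\Lambda(\nu)$. Theorem \ref{ThW} now gives the stated limit.

Finally, the measure $\nu_0=\mu_E/R$ has logarithmic potential $1-g/R$. Expanding $I(\nu-\nu_0)$ gives
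\[
\Lambda(\nu)=\frac1{2R}+\int_G\Bigl(\frac gR-a\Bigr)d\nu-\frac12I(\nu-\nu_0).
\]
If $g\le aR$ on $\TT$, then the supremum is $1/(2R)$. Otherwise, add to $\nu_0$ a small multiple of $m$ restricted to $\{g>aR\}$. The gain is linear in this multiple and the loss is quadratic, so the supremum is larger. $\Box$

\subsection*{Smoothed band filters}

Call an even summable real sequence $v$ a window if $v(0)=1$ and $\w v\ge0$. For an arc $B$, put
\[
h_B(t)=v(t)\int_Bz^{-t}dm .
\]
Then $|h_B|\le m(B)$, and $\w h_B=\Ind_B*\w v$ takes values in $[0,1]$.

Suppose that $m(B)=1/D$ for an integer $D$. Then $\sum_{\zeta^D=1}\w h_B(\zeta z)=1$, and
\[
D\sum_rh_B(rD-s)z^{rD}=z^s\sum_{\zeta^D=1}\zeta^s\,\w h_B(\zeta z).
\]
Let $u(s)=\sum_tp(t)x(s+t)$, where $p\in\ell_1$ and $\|x\|_{\ell_2}\le1$. These identities and \eqref{pair} give the sampling formula
\begin{equation}\label{samp}
\Bigl|u(s)-D\sum_rh_B(rD-s)\,u(rD)\Bigr|\le2\max_\TT\bigl(|\w p|\,(1-\w h_B)\bigr).
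\end{equation}

Let $\pi_d(t)=4^{-d}\binom{2d}{d+t}$ for $|t|\le d$, and $\pi_d(t)=0$ otherwise. Then $\w\pi_d(e^{i\omega})=\cos^{2d}(\omega/2)$ and $\pi_d(0)\ge1/(2d+1)$. We call $v=\pi_d/\pi_d(0)$ the binomial window. For this window, $h_B$ is supported in $[-d,d]$, and $\w h_B-\Ind_B$ is exponentially small in $d$ outside any fixed neighbourhood of the endpoints of $B$.

\subsection*{Long horizons}

{\em Proof of Theorem \ref{ThL}}. Fix an integer $n\ge2$ and $\eta\in(0,1/4)$, and use the binomial window with $d=\lfloor\eta T\rfloor$. Constants may depend on $E$, $n$, and $\eta$. Call a quantity negligible if it is $O(e^{-\beta T})$ for some $\beta>0$. Since $T/L\to\infty$, a negligible quantity is $o(\e)$, even after multiplication by a power of $T$.

Divide the upper half of $\TT$ into $n$ equal closed arcs $B_1,\dots,B_n$, and put
\[
x_j(s)=\sum_th_{B_j}(t)x(s+t).
\]
Then $x=2\Re\sum_jx_j$, and $|x_j|\le1$ for $x\in\X(E)$.

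{\em Upper bound}. Let $D=2n-1$. Let $B_j'$ be the arc of measure $1/D$ concentric with $B_j$; it contains $B_j$ in its interior. By \eqref{samp}, up to a negligible error, $x_j(t+T)$ is a combination of the values $x_j(s)$ with $s\in D\ZZ$ and $|s-t-T|\le d$. The coefficients have modulus at most one. So $x_j(s)$ is needed only at times $t\in[t_s,t_s+2d]$, where $t_s=s-T-d$.

With the convention $\inf\emptyset=+\infty$, put
\[
c_j=\min\bigl(n,\ \inf_{B_j'\cap E}c\bigr),\qquad N_j=\lceil(1+3\eta)T/c_j\rceil .
\]
Measure time from $t_s-N_j$. Then the kernel of $x_j(s)$ is supported in $[N_j+T,\,N_j+T+2d]$. Apply Lemma \ref{loc}(i) to its real and imaginary parts, with $b=c_j(1+2\eta)/(1+3\eta)$ and with $J$ equal to the union of $B_j'$ and its conjugate. Up to negligible errors, $\Re x_j(s)$ and $\Im x_j(s)$ are linear forms in the samples on $[t_s-N_j,t_s]$.

Accumulate each form by Lemma \ref{reg}, with $u_0=0$, $\Gamma=2$, and $\gamma=\e/T^2$. Keep the result until time $t_s+2d$. The total output error is $O(\e/T)+o(\e)$, which is at most $\e$ for small $\e$.

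Each register costs $L+O(\ln T)=(1+o(1))L$. At any time, the band $j$ occupies at most $2((N_j+2d)/D+1)$ registers. Hence
\begin{equation}\label{up3}
\limsup\frac{M_T}{TL}\le\frac2{2n-1}\sum_{j=1}^n\Bigl(\frac{1+3\eta}{c_j}+2\eta\Bigr).
\end{equation}

{\em Lower bound}. Now let $D=2n+1$. Let $B_j''$ be the arc of measure $1/D$ concentric with $B_j$; it lies in the interior of $B_j$. Use only those $j$ for which $B_j$ lies in the interior of $E$, and put $\bar c_j=\max_{B_j}c$. Define the pulses
\[
e_{j,r}(t)=D\,\overline{h_{B_j''}(t-rD)} .
\]
We have $e_{j,r}(r'D)=\Ind_{r=r'}$, and the Z-transform of $e_{j,r}$ is $Dz^{-rD}\w h_{B_j''}(z)$. Up to negligible errors, the filter $x\mapsto x_j$ therefore preserves $e_{j,r}$, and it annihilates the pulses of the other bands and all conjugate pulses.

Put $k_r=rD-T+d$. Call $(j,r)$ admissible if
\[
2d\le k_r\le(1-3\eta)T/\bar c_j .
\]
The pulse $e_{j,r}$ is supported in $[k_r+T-2d,\infty)$. Apply Lemma \ref{loc}(ii) to the real and imaginary parts of $e_{j,r}/D$, with $N=k_r$, $b=\bar c_j(1-2\eta)/(1-3\eta)$, and $J$ equal to the union of $B_j$ and its conjugate. For admissible pairs, $k_r$ is comparable with $T$. We obtain complex sequences $\phi_{j,r}$ that vanish on $[0,k_r]$ and differ negligibly from $e_{j,r}$ in $\ell_2$. Their real and imaginary parts have spectrum in $E$.

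Let $\mathcal F$ consist of the signals
\[
2\Re\sum_{(j,r)\text{ admissible}}a_{j,r}\phi_{j,r},\qquad a_{j,r}\in T^2\e\,(\ZZ+i\ZZ),\quad|a_{j,r}|\le T^{-2}.
\]
There are $O(T)$ terms, so $\mathcal F\subset\X(E)$ for small $\e$.

Let $x$ be the difference of two such signals, with coefficients $a_{j,r}$ that are not all zero. Choose $a_{j,r}\ne0$ with $r$ minimal. Then $x=0$ on $[0,k_r]$, while $x_j(rD)$ differs negligibly from $a_{j,r}$. The kernel $h_{B_j}$ has at most $T$ non-zero entries, each of modulus at most one. Hence $|x(rD+t)|\ge T\e/2>2\e$ for some $|t|\le d$. The time $k=rD+t-T$ lies in $[0,k_r]$, so Lemma \ref{fool} applies.

Each coefficient takes $e^{(2-o(1))L}$ values. Counting the admissible pairs gives
\begin{equation}\label{low3}
\liminf\frac{M_T}{TL}\ge\frac2{2n+1}\sum_{j:\ B_j\subset\operatorname{int}E}\Bigl(\frac{1-3\eta}{\bar c_j}-2\eta\Bigr).
\end{equation}
Let $n\to\infty$ and then $\eta\to0$. Since $\Ind_E/c$ is symmetric and Riemann integrable, the right-hand sides of \eqref{up3} and \eqref{low3} both tend to $\int_Edm/c$. $\Box$

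\subsection*{The ideal filter}

{\em Proof of Theorem \ref{ThF}}. We have $(\Phi x)(t)=\sum_s\kappa(s)x(t+s)$, where $\kappa(0)=1-\Omega/\pi$ and $\kappa(s)=-\sin(\Omega s)/(\pi s)$ for $s\ne0$. Below, constants in $O(\cdot)$ may depend on $E$ and $\Omega$, and $\e$ is sufficiently small.

\smallskip
{\em Upper bound, step 1: splitting into scales}. Put $\lambda=8L$ and $v_H(s)=\exp(-\lambda s^2/H^2)$. This is a window, and $\w v_H\,dm$ is the wrapped normal law with variance parameter $2\lambda/H^2$. Its mass outside $|\omega|\le2\lambda/H$ is at most $2e^{-\lambda}$. Also, $\sum_{|s|>H}v_H(s)\le\e^5$ for positive integers $H\le2\e^{-3}$.

Let $H$ run over the powers of two from $H_0\in[L^{3/2},2L^{3/2})$ to $H_1\in[\e^{-3},2\e^{-3})$. The transforms of $\kappa$ and $\kappa v_{H_1}$ differ by at most one everywhere. They differ by at most $2e^{-\lambda}$ at distance more than $2\lambda/H_1$ from $\pm\Omega$. Hence $\|\kappa-\kappa v_{H_1}\|_{\ell_2}=O(\sqrt{L\e^3})=o(\e)$. Moreover,
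\[
\kappa v_{H_1}=\kappa v_{H_0}+2\Re\sum_{H_0<H\le H_1}p_H,\qquad
p_H(s)=e^{-i\Omega s}\,\frac{v_H(s)-v_{H/2}(s)}{2\pi is},\quad p_H(0)=0 .
\]
The sum has at most $5L$ terms.

The transform of the sequence $e^{-i\Omega s}/(2\pi is)$, $s\ne0$, is a sawtooth function bounded by $1/2$. It is linear in $\omega$ except for a jump at $\Omega$. Symmetric averaging preserves linear functions. Therefore $|\w p_H|\le1$ everywhere, and $|\w p_H|\le4e^{-\lambda}$ at distance more than $4\lambda/H$ from $\Omega$.

\smallskip
{\em Step 2: the first term}. Truncate $\kappa v_{H_0}$ to $[-H_0,H_0]$, and apply Lemma \ref{loc}(i) with $J=\TT$ and $b=R/3$. With error $O(\e^5)$, the corresponding output is a linear form in the last $O(L^{3/2})$ samples. By Lemma \ref{reg}, these forms can be computed within $\e^2$ with total memory $O(L^{5/2})$.

\smallskip
{\em Step 3: the other terms}. Let $u_H(t)=\sum_sp_H(s)x(t+s)$. Let $D$ be the power of two in $(H/(4\lambda),H/(2\lambda)]$. Apply \eqref{samp} with the window $v_H$ and the arc centred at $\Omega$ of half-length $\pi/D>6\lambda/H$. Up to $O(\e^5)$, the value $u_H(t)$ is a combination of the $O(L)$ values $u_H(s)$ with $s\in D\ZZ$ and $|s-t|\le H$. The coefficients have modulus at most one. So it suffices to know $u_H(s)$ during $[s-H,s+H]$.

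Fix a symmetric pair $J$ of arcs centred at $\pm\Omega$ on which $c>c_0/2$. Fix a smaller arc $B$ centred at $\Omega$. Truncate $p_H$ to $[-H,H]$, and convolve it with the kernel $h_B$ built from the binomial window with $d=H$. The resulting kernel is supported in $[-2H,2H]$. Its transform differs from $\w p_H$ by $O(\e^5)$, and it is exponentially small in $H$ outside $J$.

Apply Lemma \ref{loc}(i) with $b=c_0/2$ and $N=\lceil6H/c_0\rceil$. Up to $O(\e^5)$, the real and imaginary parts of $u_H(s)$ are linear forms in the samples on $[s-H-N,\,s-H]$. Accumulate them by Lemma \ref{reg}, with $u_0=0$, $\Gamma=2$, and $\gamma=\e^2$.

Each register costs at most $6L$. The scale $H$ occupies at most $2((N+2H)/D+1)$ registers at any time, which is at most an absolute constant times $(1+1/c_0)L$. The total error is $O(L^2\e^2)+o(\e)\le\e$. Summing over the scales, we see that $\limsup M_\Phi/L^3$ is at most an absolute constant times $1+1/c_0$.

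\smallskip
{\em Lower bound, step 1: hidden pulses}. Let $N$ be a large integer, let $d=\lceil2c_0N\rceil\le3c_0N$, and let $s\ge N+2d$ be an integer. Put $p(u)=\sin(\Omega u)\,\pi_d(u-s)$. For $t\le N$,
\[
(\Phi p)(t)=-\frac1{2\pi}\sum_u\frac{\cos\Omega t-\cos\Omega(2u-t)}{u-t}\,\pi_d(u-s).
\]
Replacing $u-t$ by $s-t$ in the denominator costs $O(d^{-3/2})$, because both are at least $d$ and $\sum_u|u|\pi_d(u)\le\sqrt d$. After this replacement, the second cosine contributes at most $\cos^{2d}\Omega$, which is exponentially small.

Apply Lemma \ref{loc}(ii) with $b=2c_0$ and with $J$ a small neighbourhood of $e^{\pm i\Omega}$, and multiply the result by $-2\pi$. We obtain a real signal $\phi_s$ with spectrum in $E$ such that $\|\phi_s\|_{\ell_2}=O(1)$, $\phi_s=0$ on $[0,N]$, and
\begin{equation}\label{cauchy}
(\Phi\phi_s)(t)=\frac{\cos\Omega t}{s-t}+O(N^{-3/2}),\qquad t\le N ,
\end{equation}
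uniformly in $s$ and $t$.

\smallskip
{\em Step 2: one block}. Let $N\in[\e^{-1/4},\e^{-1/2}]$ and $n=\lfloor\eta L\rfloor$, where $\eta>0$ is chosen below. Put $\tau=\lfloor d/(2n)\rfloor$ and $s_l=N+2d+l\tau$ for $0\le l<2n$. Define
\[
f_{N,j}(t)=\Bigl(\frac tN\Bigr)^n\prod_{l=0}^{j-1}\frac d{s_l-t},\qquad n<j\le2n .
\]
In the rest of the proof, $C$ is a sufficiently large constant that depends only on $\max(1,c_0)$.

The function $f_{N,j}$ vanishes at infinity and has simple poles. The moduli of its residues sum to at most
\[
(1+9c_0)^n\,d\,\frac{(2d/\tau)^{j-1}}{(j-1)!}\le(1+9c_0)^n\,d\,e^{2d/\tau}\le d\,e^{Cn}.
\]
By partial fractions and \eqref{cauchy}, a linear combination $\psi_{N,j}$ of the signals $\phi_{s_l}$ vanishes on $[0,N]$ and satisfies
\begin{equation}\label{psi}
\|\psi_{N,j}\|_{\ell_2}=O(e^{Cn}\e^{-1/2}),\qquad
(\Phi\psi_{N,j})(t)=\cos(\Omega t)f_{N,j}(t)+O(e^{Cn}\e^{1/8}),\quad t\le N .
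\end{equation}

We claim that, for every non-zero integer vector $(q_j)$, there is an integer $t\in[0,N]$ with
\begin{equation}\label{rich}
\Bigl|\cos(\Omega t)\sum_jq_jf_{N,j}(t)\Bigr|\ge e^{-Cn}.
\end{equation}
Indeed, $\sum_jq_jf_{N,j}(t)=f_{N,2n}(t)Q(t/d)$, where $Q$ is a polynomial of some degree $k<n$ whose leading coefficient is a non-zero integer.

Put $\ell=\min(d,N/2)$, so that $d/\ell\le\max(1,6c_0)$. We have $|\cos\Omega t|+|\cos\Omega(t+1)|\ge\sin\Omega$ for all $t$. Hence there are integers $t_0,\dots,t_k\in[N-\ell,N]$ with
\[
|\cos\Omega t_l|\ge\tfrac12\sin\Omega,\qquad |t_l-t_{l'}|\ge|l-l'|\,\ell/(2n).
\]
Write the leading coefficient of $Q$ as the divided difference at the points $t_l/d$. This gives
\[
1\le\frac{(4nd/\ell)^k}{k!}\max_l|Q(t_l/d)|\le e^{4nd/\ell}\max_l|Q(t_l/d)| .
\]
Also $f_{N,2n}(t_l)\ge2^{-n}4^{-2n}$. This proves \eqref{rich} for large $n$.

\smallskip
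{\em Step 3: many blocks}. Put $A=12e^C$. If $0\le t\le N/(1+Ac_0)$, then
\begin{equation}\label{decay}
|f_{N,j}(t)|\le\Bigl(\frac{td}{N(N-t)}\Bigr)^n\le(3/A)^n=4^{-n}e^{-Cn}.
\end{equation}
Let $N_1=\lceil\e^{-1/4}\rceil$ and $N_{r+1}=\lceil(1+Ac_0)N_r\rceil$, and keep all $N_r\le\e^{-1/2}$. The number of these blocks is $O(L)$, and it is at least $L/(5Ac_0)$. Choose $\eta=1/(20C+20)$. Let $\mathcal F$ consist of the signals
\[
\e^{3/4}\sum_r\sum_{n<j\le2n}q_{r,j}\,\psi_{N_r,j},\qquad q_{r,j}\in\{0,1,\dots,2^n-1\}.
\]
By \eqref{psi}, their norms are $O(L^22^ne^{Cn}\e^{1/4})=o(1)$. Hence $\mathcal F\subset\X(E)$.

Let $x$ be the difference of two such signals, and let $r$ be the first block in which their coefficients differ. Then $x=0$ on $[0,N_r]$. Take $t\in[0,N_r]$ from \eqref{rich} for this block, and use \eqref{decay} for the later blocks. We get
\[
\e^{-3/4}|(\Phi x)(t)|\ge e^{-Cn}-O(L^22^{-n}e^{-Cn})-O(L^22^ne^{Cn}\e^{1/8})\ge\tfrac12e^{-Cn}>2\e^{1/4}.
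\]
Lemma \ref{fool} gives $M_\Phi\ge n^2L\ln2/(5Ac_0)$. The numbers $A$ and $\eta$ depend only on $\max(1,c_0)$, so they are absolute when $c_0\le1$. This completes the proof. $\Box$

\section{Concluding remarks}

\begin{enumerate}
\item We count the state kept between samples. We do not count the description of the maps $F_t,P_t$ or the work space for evaluating them. The machines in Theorems \ref{ThL} and \ref{ThF} use very large coefficients, and we claim no robustness to noise for them. The lower bounds remain valid when noise is added.

\item By \eqref{cauchy}, any filter that depends only on the last $N$ samples has error at least a constant times $1/N$. The window needed in Theorem \ref{ThF} is thus exponential in $L$, while the memory is cubic in $L$.

\item Theorem \ref{ThW} does not require a gap. It applies, for example, to convex classes with a single point spectrum degeneracy, such as those in \cite{D12}. If $\ln(1/\sigma_k)\sim bk^\theta$ with $b,\theta>0$, it gives $M_1\sim\frac\theta{1+\theta}\,b^{-1/\theta}L^{1+1/\theta}$.

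\item For a regular stationary Gaussian sequence with root mean square prediction errors $\sigma_k$, the sum $\sum_k\ln(\sigma_k/\sigma_\infty)$ is the mutual information between the past and the future; cf.\ \cite{IR}. The quantity $W(\e)$ has the same form, with the required accuracy in place of $\sigma_\infty$.

\item We have not found the exact constant for horizons $T$ comparable with $L$. We also do not know whether $M_\Phi/L^3$ has a limit.
\end{enumerate}

\end{document}
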